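# Gaussian Tails from a Monotone Test Function: A Short Proof of the Independent-Subspace Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear non-Gaussian model, the directions $w$ for which $w^\top\mathbf X$ is independent of a reference vector $\mathbf Z$ form a subspace that carries information about latent causal structure. Anonymous (2026) proved that this subspace is the kernel of a fixed linear operator built from first- and second-order moments. That proof quotes the Darmois–Skitovich theorem and an independence criterion of Li et al. (2026), and these two results contain its difficulty. We give a short, self-contained proof under the same assumptions. The central step inserts one monotone test function into an integration-by-parts identity and obtains the recursion $\mathbb E S^{2k+2}\le(2k+1)\,c\,\mathbb E S^{2k}$ for the sum $S$ of the shared sources. Elementary complex analysis then finishes the argument. Neither quoted result is used, nor are the theorems of Cramér, Marcinkiewicz, or Zinger and Linnik.

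## 1 Introduction

Causal discovery infers causal structure from an observed distribution. In linear models with non-Gaussian noise, it can do so by asking which linear combinations of the observations are independent of others (Shimizu et al., 2006). When latent variables are present, this information is collected in the subspace

$$\Omega_{\mathbf Z;\mathbf X}:=\{w\in\mathbb R^p: w^\top\mathbf X\perp\!\!\!\perp\mathbf Z\}.$$

The generalized independent noise (GIN) condition compares it with the null space of a cross-covariance matrix (Xie et al., 2020). The transformed independent noise (TIN) condition records its codimension (Dai et al., 2022).

The main theorem of Anonymous (2026, Theorem 3.3) identifies $\Omega_{\mathbf Z;\mathbf X}$ with the kernel of a moment operator $\mathcal L$, on which that paper builds its GIN and TIN procedures. Its proof is a reduction to two substantial results. One is the Darmois–Skitovich theorem (Darmois, 1953; Skitovich, 1954). The other says that, in this model, constant conditional mean and variance imply independence (Li et al., 2026). The classical route to statements of the second kind uses the Zinger–Linnik extension of Cramér's theorem, whose proof establishes the existence of moments and their growth by separate arguments with high-order derivatives. This raises a question:

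*Can the characterization be proved from first principles, with only two derivatives of the source characteristic functions and one moment inequality?*

It can, because a centered summand of an independent sum is nonnegatively correlated with increasing functions of that sum. This fact removes the unequal weights that separate the problem from Cramér's theorem. A suitable increasing function then gives finiteness of all moments and their Gaussian growth in the same line.

This paper makes three contributions.

1. We prove the operator characterization at full strength from one lemma, whose complete proof takes about a page.
2. We recover the finite-location version, so that both identification theorems of Anonymous (2026) rest on textbook facts alone.
3. We show that the characterization implies the finite-variance Zinger–Linnik theorem. The difficulty handled by the lemma is therefore present in any proof.

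## 2 Preliminaries

**Notation.** We write $\mathbf A_{:j}$ for column $j$ of a matrix, $\Sigma_{\mathbf{ZX}}=\operatorname{Cov}(\mathbf Z,\mathbf X)$, and $H^\pm=\max(\pm H,0)$. The letter $i$ is the imaginary unit. Constants count as Gaussian.

**Definition 2.1 (Linear non-Gaussian model).** Let $\mathbf E=(E_1,\dots,E_m)^\top$ have independent, centered, non-Gaussian coordinates with variances $\sigma_j^2\in(0,\infty)$. The observations are $\mathbf X=\mathbf{ME}\in\mathbb R^p$ and $\mathbf Z=\mathbf{NE}\in\mathbb R^q$, for arbitrary fixed real matrices $\mathbf M$ and $\mathbf N$.

**Definition 2.2 (Source-cancelling subspace).** Let $J=\{j:\mathbf N_{:j}\ne0\}$ index the sources that occur in $\mathbf Z$. Set

$$\mathcal W:=\{w\in\mathbb R^p: w^\top\mathbf M_{:j}=0\text{ for all }j\in J\}.$$

**Definition 2.3 (Characteristic kernel).** Let $\kappa$ be a bounded, continuous, positive-semidefinite kernel on $\mathbb R$. The mean embedding of a Borel probability measure $\mu$ is the element $\int\kappa(x,\cdot)\,d\mu(x)$ of the reproducing kernel Hilbert space (RKHS) of $\kappa$. The kernel is characteristic if distinct probability measures have distinct embeddings.

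**Example 2.4.** *Let $E_1,E_2$ be independent uniform signs, $X=E_1-E_2$, and $Z=E_1+E_2$. Then $\mathcal W=\{0\}$. Since $\mathbb E[X\mid Z]=0$, the first conditional moment misses the shared sources. The second detects them, because $X^2=4-Z^2$.*

## 3 Characterizing the Independent Subspace via a Moment Recursion

We first restate the setting of Anonymous (2026), then state the theorem and the lemma behind it. Complete proofs are in Appendix A.

**Assumption 3.1.** Each kernel $\kappa_\ell$, $\ell=1,\dots,q$, is bounded, continuous, and characteristic.

Let $\mathcal H$ be the direct sum of their RKHSs, and put $\Phi(\mathbf Z)=\big(\kappa_\ell(Z_\ell,\cdot)-\mathbb E\,\kappa_\ell(Z_\ell,\cdot)\big)_{\ell=1}^q$. This is a bounded, centered random element of $\mathcal H$.

**Definition 3.2 (Moment operator).** For $w\in\mathbb R^p$ and $Y=w^\top\mathbf X$, set

$$\mathcal Lw=\Big(\Sigma_{\mathbf{ZX}}w,\ \mathbb E[Y\Phi(\mathbf Z)],\ \big(\mathbb E[X_kY\Phi(\mathbf Z)]\big)_{k=1}^p\Big).$$

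**Theorem 3.3.** *Under Definition 2.1 and Assumption 3.1, $\ker(\mathcal L)=\Omega_{\mathbf Z;\mathbf X}=\mathcal W$.*

The first equality is the theorem of Anonymous (2026). The second is the source description used there and by Dai et al. (2022). We prove them together. A direction in $\mathcal W$ lies in the other two sets by inspection, and both converses follow from one lemma.

**Lemma 3.4 (Shared sources are Gaussian).** *Let $E_1,\dots,E_m$ be independent and centered, with finite variances $\sigma_j^2$. Put $Y=\sum_ja_jE_j$ and $V=\sum_jb_jE_j$, with real coefficients. Suppose that, for all real $t$ near $0$,*

$$\mathbb E[Ye^{itV}]=0,\qquad \mathbb E[Y^2e^{itV}]=\mathbb E[Y^2]\,\mathbb E[e^{itV}].\tag{1}$$

*Then $E_j$ is Gaussian whenever $a_jb_j\ne0$.*

The statement is classical in substance (Appendix C), and our contribution is its proof. Let $S$ be the sum of the shared sources, suitably scaled. Condition (1) yields

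$$\mathbb E[Sg(S)]\le c\,\mathbb E[g'(S)]$$

for every nondecreasing $g$ whose derivative is a trigonometric polynomial with small frequencies. Taking $g'(x)=(\sin(\varepsilon x)/\varepsilon)^{2k}$ and letting $\varepsilon\to0$ bounds the even moments of $S$ by those of a Gaussian. The characteristic functions of the shared sources are then entire, with Gaussian growth. A residue computation shows that they have no zeros, which forces them to be Gaussian.

The finite representation follows from Theorem 3.3. Choose $K_\ell$ real locations for each coordinate $\ell$, and let $K=\sum_\ell K_\ell$. Form the matrix $\mathbf L_F$ from $\mathcal L$ by keeping the covariance block and evaluating each component in the RKHS of $\kappa_\ell$ at the corresponding $K_\ell$ locations.

**Corollary 3.5 (Anonymous, 2026, Theorem 3.6).** *In the setting of Theorem 3.3, suppose that every mean embedding of every $\kappa_\ell$ is real analytic on $\mathbb R$. Suppose also that the locations have a joint Lebesgue density and that, for all $\ell$,*

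$$K_\ell\ge d:=p-\operatorname{rank}(\Sigma_{\mathbf{ZX}})-\dim\Omega_{\mathbf Z;\mathbf X}.$$

*Then, almost surely, $\ker(\mathbf L_F)=\Omega_{\mathbf Z;\mathbf X}$ and $\operatorname{rank}(\mathbf L_F)=p-\dim\Omega_{\mathbf Z;\mathbf X}$.*

## 4 Comparing with the Classical Route

Zinger and Linnik (1955) proved the following. Let $\varphi_1,\dots,\varphi_n$ be characteristic functions and $\alpha_1,\dots,\alpha_n>0$. If

$$\sum_j\alpha_j\log\varphi_j(t)=i\beta t-\gamma t^2\quad\text{for real }t\text{ near }0,\tag{2}$$

with real $\beta$ and $\gamma$, then every $\varphi_j$ is Gaussian. Citing this theorem would end the proof of Lemma 3.4 after its first step. The next proposition, proved in Appendix B, shows that such a citation would only relocate the work.

**Proposition 4.1.** *The identity $\ker(\mathcal L)=\Omega_{\mathbf Z;\mathbf X}$ for all models with $p\le2$ and $q=1$ implies, by an elementary construction, the Zinger–Linnik theorem for laws of finite variance.*

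The relevant comparison is thus between complete arguments. Table 1 sets ours beside the shortest complete route known to us, namely the reduction of Anonymous (2026) followed by the classical proofs of its inputs.

| Task | Classical route | This paper |
|---|---|---|
| Obtain nonnegative terms | Symmetrize the sources | Monotonicity of $g$ |
| Show that all moments exist | Induction on high derivatives of (2) | Inequality (5) |
| Show that the $\varphi_j$ are entire | Differentiate powers of the product identity and estimate | The same inequality |
| Bound their growth | A further estimate from the continued identity | The same inequality |
| Identify the $\varphi_j$ | Zero-free entire functions of order at most two | Same, proved in place |
| Undo symmetrization | Cramér's theorem | Not needed |
| Show $\Omega_{\mathbf Z;\mathbf X}\subseteq\mathcal W$ | Darmois–Skitovich theorem | The same lemma |

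Table 1: The steps in two complete proofs of Theorem 3.3.

## 5 Conclusion

The operator characterization of the independent subspace follows from one integration-by-parts identity, one family of monotone test functions, and a coefficient bound for entire functions. The proof needs no densities, no symmetry, and no moments beyond the second. It leaves the bootstrap theory of Anonymous (2026) unchanged. A natural next question is whether the moment recursion has a useful approximate form when $\mathcal Lw$ is small but nonzero.

## References

Anonymous. The blessing of linear non-Gaussian models: Powerful independent subspace inference for latent-variable causal discovery. Submission to ICLR 2027, 2026.

S. Arenas-Velilla and E. Joly. On the links between Stein transforms and concentration inequalities for dependent random variables. arXiv:2211.13211, 2022.

S. Chatterjee. Stein's method for concentration inequalities. *Probability Theory and Related Fields*, 138:305–321, 2007.

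H. Cramér. Über eine Eigenschaft der normalen Verteilungsfunktion. *Mathematische Zeitschrift*, 41:405–414, 1936.

H. Dai, P. Spirtes, and K. Zhang. Independence testing-based approach to causal discovery under measurement error and linear non-Gaussian models. *Advances in Neural Information Processing Systems*, 35:27524–27536, 2022.

G. Darmois. Analyse générale des liaisons stochastiques. *Revue de l'Institut International de Statistique*, 21:2–8, 1953.

P. Forré. Foundations of independent component analysis. arXiv:2608.13229, 2026.

A. M. Kagan, Yu. V. Linnik, and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

R. G. Laha. On a characterization of the normal distribution from properties of suitable linear statistics. *Annals of Mathematical Statistics*, 28:126–139, 1957.

Y. Li, X. Wang, B. Sun, Y. Xia, and K. Zhang. Independence test for linear non-Gaussian data and applications in causal discovery. *International Conference on Learning Representations*, 2026.

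Yu. V. Linnik. A remark on Cramér's theorem on the decomposition of the normal law. *Theory of Probability and Its Applications*, 1(4):435–436, 1956.

E. Lukacs. *Characteristic Functions*. Griffin, second edition, 1970.

E. Lukacs and R. G. Laha. *Applications of Characteristic Functions*. Griffin, 1964.

S. Shimizu, P. O. Hoyer, A. Hyvärinen, and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research*, 7:2003–2030, 2006.

V. P. Skitovich. Linear forms of independent random variables and the normal distribution law. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 18(2):185–200, 1954.

C. Stein. A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proceedings of the Sixth Berkeley Symposium*, 2:583–602, 1972.

F. Xie, R. Cai, B. Huang, C. Glymour, Z. Hao, and K. Zhang. Generalized independent noise condition for estimating latent variable causal graphs. *Advances in Neural Information Processing Systems*, 33:14891–14902, 2020.

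A. A. Zinger and Yu. V. Linnik. On an analytic generalization of Cramér's theorem and its application (in Russian). *Vestnik Leningradskogo Universiteta*, 10(11):51–56, 1955.

## Appendix Overview

- Appendix A proves Lemma 3.4, Theorem 3.3, and Corollary 3.5.
- Appendix B proves Proposition 4.1, which the main proof does not use.
- Appendix C reviews earlier work and credits the ingredients.

## A Proofs of the Lemma and the Operator Results

**Proof of Lemma 3.4.** Let $I=\{j:a_jb_j\ne0\}$, and assume that $I$ is nonempty. By rescaling the sources, we may take $b_j=1$ for $j\in I$. By then rescaling $Y$, we may take $a_j^2\ge1$ for $j\in I$. Put

$$S=\sum_{j\in I}E_j,\qquad T=\sum_{j\in I}a_j^2E_j,\qquad c=\mathbb E[TS]=\sum_{j\in I}a_j^2\sigma_j^2.$$

*Step 1: integration by parts.* Near $0$, the characteristic function $\varphi_j$ of $E_j$ has a $C^2$ logarithm $\psi_j$, with $\psi_j(0)=\psi_j'(0)=0$ and $\psi_j''(0)=-\sigma_j^2$. By independence, near the origin,

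$$G(s,t):=\mathbb E\,e^{i(sY+tV)}=\exp\sum_{j=1}^m\psi_j(a_js+b_jt).$$

Condition (1) says that $G_s=0$ and $G_{ss}=-\mathbb E[Y^2]\,G$ at $s=0$. Evaluating $G_{ss}/G-(G_s/G)^2$ at $s=0$ therefore gives

$$\sum_{j=1}^m a_j^2\,\psi_j''(b_jt)=-\sum_{j=1}^m a_j^2\sigma_j^2.$$

For $j\notin I$, the $j$th terms on the two sides agree. Cancel them and integrate from $0$. For some $\delta>0$, we obtain

$$\sum_{j\in I}a_j^2\,\frac{\varphi_j'(t)}{\varphi_j(t)}=-ct,\qquad |t|<\delta.\tag{3}$$

Multiplying by $-i\prod_{j\in I}\varphi_j(t)$ gives $\mathbb E[Te^{itS}]=c\,\mathbb E[it\,e^{itS}]$. Thus

$$\mathbb E[Tg(S)]=c\,\mathbb E[g'(S)]\tag{4}$$

holds for $g(x)=e^{itx}$ with $|t|<\delta$. It holds for $g(x)=x$ by the definition of $c$, and hence for all linear combinations of these functions.

*Step 2: the moment recursion.* Fix an integer $k\ge0$, take $\varepsilon>0$ with $2k\varepsilon<\delta$, and let

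$$g(x)=\int_0^x\Big(\frac{\sin\varepsilon u}{\varepsilon}\Big)^{2k}du.$$

The integrand is a trigonometric polynomial with frequencies in $[-2k\varepsilon,2k\varepsilon]$, so (4) applies. The function $g$ is nondecreasing. It is also Lipschitz, so the expectations involving $g$ below exist.

For $j\in I$, the source $E_j$ is centered and independent of $S-E_j$. Therefore

$$\mathbb E[E_jg(S)]=\mathbb E\big[E_j\big(g(S)-g(S-E_j)\big)\big]\ge0,$$

since the last integrand is nonnegative. Using $a_j^2\ge1$, then (4), and then $|\sin y|\le|y|$, we get

$$\mathbb E[Sg(S)]\le\mathbb E[Tg(S)]=c\,\mathbb E[g'(S)]\le c\,\mathbb E S^{2k}.\tag{5}$$

As $\varepsilon\to0$, the nonnegative variable $Sg(S)$ tends pointwise to $S^{2k+2}/(2k+1)$. Fatou's lemma gives

$$\mathbb E S^{2k+2}\le(2k+1)\,c\,\mathbb E S^{2k}.$$

By induction, $\mathbb E S^{2k}/(2k)!\le(c/2)^k/k!$. Summing, $\mathbb E\cosh(rS)\le e^{cr^2/2}$ for all $r\ge0$. For $j\in I$ we have $E_j=\mathbb E[S\mid E_j]$, so Jensen's inequality gives

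$$\mathbb E\,e^{r|E_j|}\le\mathbb E\,e^{r|S|}\le2e^{cr^2/2}.$$

Hence $\varphi_j(z)=\mathbb E\,e^{izE_j}$ is entire and $|\varphi_j(z)|\le2e^{c|z|^2/2}$.

*Step 3: identification.* By the identity theorem, (3) holds on $\mathbb C$ as an identity of meromorphic functions. At any point $z$, the left side has residue $\sum_{j\in I}a_j^2\operatorname{ord}_z(\varphi_j)$, where $\operatorname{ord}_z\ge0$ is the order of vanishing. The right side has residue $0$. So no $\varphi_j$ with $j\in I$ has a zero.

Fix $j\in I$ and write $\varphi_j=e^h$, with $h(z)=\sum_{n\ge1}h_nz^n$ entire. Put $A(r)=\log2+cr^2/2$. On the circle $|z|=r$, the function $A(r)-\operatorname{Re}h$ is nonnegative and has mean $A(r)$. For $n\ge1$, termwise integration gives

$$|h_n|\,r^n=\Big|\frac1\pi\int_0^{2\pi}\big(A(r)-\operatorname{Re}h(re^{i\theta})\big)e^{-in\theta}\,d\theta\Big|\le2A(r).$$

Letting $r\to\infty$ shows that $h_n=0$ for $n\ge3$. Since $h'(0)=0$ and $h''(0)=-\sigma_j^2$, we conclude that $\varphi_j(t)=e^{-\sigma_j^2t^2/2}$. ∎

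**Proof of Theorem 3.3.** Write $Y=w^\top\mathbf X=\sum_ja_jE_j$, where $a_j=w^\top\mathbf M_{:j}$.

Suppose that $w\in\mathcal W$. Then $Y$ and $\mathbf Z$ involve disjoint sets of sources, so $w\in\Omega_{\mathbf Z;\mathbf X}$. Independence makes the first two blocks of $\mathcal Lw$ vanish. The remaining blocks are linear combinations of terms $\mathbb E[E_kE_j\Phi(\mathbf Z)]$ with $j\notin J$. If $k\ne j$, such a term has the factor $\mathbb E[E_j]=0$. If $k=j$, it equals $\sigma_j^2\,\mathbb E[\Phi(\mathbf Z)]=0$. Hence $w\in\ker(\mathcal L)$ as well.

Conversely, suppose that $w\in\Omega_{\mathbf Z;\mathbf X}$ or $w\in\ker(\mathcal L)$. We claim that (1) holds with $V=Z_\ell$, for each $\ell$. In the first case, this is immediate from independence. In the second case,

$$\mathbb E[Y\Phi(\mathbf Z)]=0,\qquad \mathbb E[Y^2\Phi(\mathbf Z)]=\sum_kw_k\,\mathbb E[X_kY\Phi(\mathbf Z)]=0.$$

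So each of the centered variables $H=Y$ and $H=Y^2-\mathbb EY^2$ satisfies $\mathbb E[H\kappa_\ell(Z_\ell,\cdot)]=0$. Since $\mathbb EH^+=\mathbb EH^-$, the probability measures

$$\mu_\pm(B)=\frac{\mathbb E[(1+H^\pm)\mathbf 1\{Z_\ell\in B\}]}{1+\mathbb EH^+}\tag{6}$$

have the same mean embedding. They are equal because $\kappa_\ell$ is characteristic. Thus $\mathbb E[He^{itZ_\ell}]=0$ for all $t$, which proves the claim.

No source is Gaussian, so Lemma 3.4 gives $a_j\mathbf N_{\ell j}=0$ for all $j$ and $\ell$. Hence $a_j=0$ for all $j\in J$, that is, $w\in\mathcal W$. ∎

**Proof of Corollary 3.5.** Let $\mathbf R_\ell(a)$ be the block of rows contributed by location $a$ for coordinate $\ell$. An RKHS element is zero exactly when all its values are zero, so Theorem 3.3 gives

$$\Omega_{\mathbf Z;\mathbf X}=\ker(\Sigma_{\mathbf{ZX}})\cap\bigcap_{\ell,a}\ker\mathbf R_\ell(a).$$

Start from $\ker(\Sigma_{\mathbf{ZX}})$. While the current space is larger than $\Omega_{\mathbf Z;\mathbf X}$, intersecting it with some $\ker\mathbf R_\ell(a)$ lowers its dimension. At most $d$ blocks are therefore needed. Since every $K_\ell\ge d$, some choice of locations has $\ker(\mathbf L_F)=\Omega_{\mathbf Z;\mathbf X}$.

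Let $\mathbf P$ be the orthogonal projector onto $\Omega_{\mathbf Z;\mathbf X}$, and put $D=\det(\mathbf L_F^\top\mathbf L_F+\mathbf P)$. We always have $\Omega_{\mathbf Z;\mathbf X}\subseteq\ker(\mathbf L_F)$, with equality exactly when $D\ne0$.

Each entry of $\mathbf R_\ell(a)$ has the form $\mathbb E[H\kappa_\ell(Z_\ell,a)]$ with $H$ centered and integrable. By the construction (6), it is a multiple of a difference of two mean embeddings, and so is analytic in $a$. Thus $D$ is real analytic on $\mathbb R^K$ and not identically zero. The zero set of such a function is Lebesgue-null. The rank formula follows by rank–nullity. ∎

## B Recovering the Zinger–Linnik Theorem

**Proof of Proposition 4.1.** Suppose that laws of finite variance satisfy (2) and are not all Gaussian. Center them and move the Gaussian terms to the right side. Let $U_1,\dots,U_n$ be independent with the remaining laws, and write $\psi_j=\log\varphi_j$. For some $\delta>0$,

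$$\sum_j\alpha_j\psi_j''(t)=-c\quad(|t|<\delta),\qquad c=\sum_j\alpha_j\operatorname{Var}(U_j).$$

Take independent copies $U_j'$, and a further independent variable $R$ with density proportional to $(\sin(\varepsilon x)/x)^4$, where $0<4\varepsilon<\delta$. Then $R$ is centered and non-Gaussian, with finite variance. Its characteristic function is proportional to the fourfold convolution of $\mathbf 1_{[-\varepsilon,\varepsilon]}$, so it vanishes for $|t|\ge\delta$. Put

$$D_j=U_j-U_j',\qquad X=\sum_j\sqrt{\alpha_j}\,D_j,\qquad Z=R+\sum_j(U_j+U_j').$$

Exchanging $U_j$ and $U_j'$ shows that $\mathbb E[D_j\mid Z]=0$ and that $\mathbb E[D_jD_k\mid Z]=0$ for $k\ne j$. For $|t|<\delta$, expanding the square gives

$$\mathbb E[D_j^2e^{itZ}]=-2\psi_j''(t)\,\mathbb E\,e^{itZ}.$$

Hence $\mathbb E[X^2e^{itZ}]=2c\,\mathbb E\,e^{itZ}$ for $|t|<\delta$. For all other $t$, both sides vanish because of $R$. Uniqueness of Fourier transforms gives $\mathbb E[X^2\mid Z]=2c$. So the operator of the scalar pair $(X,Z)$, with a Gaussian kernel, is zero. The case $p=1$ yields $X\perp\!\!\!\perp Z$.

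Now apply the case $p=2$ to $\mathbf X=(X,U_1)^\top$ and $w=(1,0)^\top$. It gives $\mathbb E[U_1X\Phi(Z)]=0$. The argument around (6), followed by the same symmetry and expansion as above, gives

$$\mathbb E[U_1X]\,\mathbb E\,e^{itZ}=\mathbb E[U_1Xe^{itZ}]=-\sqrt{\alpha_1}\,\psi_1''(t)\,\mathbb E\,e^{itZ},\qquad|t|<\delta.$$

Thus $\psi_1''$ is constant near $0$, and $\varphi_1$ agrees there with a Gaussian characteristic function. Then $U_1$ has Gaussian moments, which determine its law. This contradicts the choice of $U_1$. ∎

## C Related Work

**Independent subspaces.** Dai et al. (2022) introduced $\Omega_{\mathbf Z;\mathbf X}$ and obtained its source description from the Darmois–Skitovich theorem. The operator $\mathcal L$, its kernel characterization, and the finite-location theorem are due to Anonymous (2026). Our passage from kernel moments to (1), and the analytic zero-set argument for Corollary 3.5, follow that paper with small changes. Lemma 3.4 replaces both of its external inputs. We know the criterion of Li et al. (2026) through its statement and have not examined their proof, so Table 1 makes no claim about that proof's details.

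**Regression characterizations of the Gaussian law.** Deducing normality from the first two conditional moments of one linear form given another goes back to Laha (1957); see also Lukacs and Laha (1964) and Kagan et al. (1973, Chapter 5). These works and Zinger and Linnik (1955) are the closest predecessors of Lemma 3.4, and the derivation of (3) belongs to this tradition. Table 1 summarizes the standard treatment as we recall it. Step 3 is the usual ending of such proofs, going back to Cramér (1936). Its coefficient estimate is the Borel–Carathéodory bound, which Forré (2026) also uses in place of Hadamard factorization. Proposition 4.1 is in the spirit of Linnik (1956), who showed that Cramér's theorem is equivalent to a special case of the Darmois–Skitovich theorem.

**Stein identities and moment bounds.** Equation (4) is an identity of the type introduced by Stein (1972), available here only at low frequencies. Such identities are a known source of moment and tail bounds (Chatterjee, 2007; Arenas-Velilla and Joly, 2022). The inequality $\mathbb E[E_jg(S)]\ge0$ is a case of Chebyshev's association inequality. Approximating $x$ by $\sin(\varepsilon x)/\varepsilon$ and applying Fatou's lemma is the standard way to extract moments from a characteristic function (Lukacs, 1970). What we have not found in earlier work is their combination in Step 2, which passes directly from the local identity (3) to a global Gaussian bound.
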